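\documentclass[onecolumn,amsmath,amssymb,pra]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Maximum likelihood drives the two-module labeled stochastic block model\\ to its detectability threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The detectability threshold of the stochastic block model is derived for known parameters, whereas in practice the parameters are learned by maximizing the likelihood. We determine what this maximization returns when it is carried out exactly. We consider the sparse symmetric two-module model with $N$ vertices, a fixed number $p$ of edge types, given average degrees, and affinities bounded away from zero. If $p\ge2$ and the planted parameters are strictly below the threshold, the maximum likelihood estimate approaches the threshold from the detectable side, at distance $N^{-1/3+o(1)}$. This happens even when the graph has no planted structure. The maximum log-likelihood ratio against the Erd\H{o}s--R\'enyi graph is then $[(p-1)/6+o(1)]\log N$, which replaces Wilks's theorem and gives the critical penalty for model selection. For $p\ge2$ and arbitrary planted parameters, we also show that the threshold surface splits into two parts. Near one part the likelihood has uninformative local maxima, and near the other it takes exponentially large values. The dividing condition is the one that Kawamoto found for the expectation--maximization algorithm with belief propagation.
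\end{abstract}
\maketitle

\section{Introduction}
A standard way to find the modules of a graph is to fit a random graph model that has modules planted in it. The basic such model is the stochastic block model (SBM) \cite{Holland}. When the edges come in several types, such as friendship and hostility, one uses the labeled SBM \cite{Heimlicher}. In sparse graphs these models have a \textit{detectability threshold}, below which the planted modules cannot be inferred better than by chance. For two symmetric modules, the threshold was predicted in Refs.~\cite{Decelle,Heimlicher} and proved in Refs.~\cite{MNS15,MNS18,Massoulie,LMX,StephanMassoulie}.

This threshold describes inference with the correct model parameters, which is called the Nishimori condition. In practice the parameters are learned by maximizing the marginal likelihood, usually by the expectation--maximization (EM) algorithm with belief propagation (BP). Kawamoto \cite{Kawamoto} examined this procedure by a stability analysis and by simulations. He found that the estimate first moves to the threshold surface, and stops there unless an isolated eigenvalue $\lambda_{\mathrm{iso}}$ of a weighted nonbacktracking matrix exceeds one in modulus. With two or more edge types, the algorithm can therefore fail on a detectable graph.

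It is natural to ask whether this behavior comes from the approximation or from the likelihood itself. BP cannot decide this. At its uninformative fixed point, its approximation to the likelihood does not depend on the strength of the modular structure, so the estimate of this strength is not updated \cite{Decelle,Kawamoto,Ghandali}. The exact likelihood is not flat. It is the partition function of a diluted spin glass, and its maximum depends on rare fluctuations at the critical point.

Here we determine this maximum. We restrict ourselves to two symmetric modules, a fixed number $p$ of edge types, given constant average degrees, and affinities bounded away from zero. For $p\ge2$, we prove that the maximum likelihood estimate of a graph strictly below the threshold lies just \textit{above} the threshold, at distance $N^{-1/3+o(1)}$, where $N$ is the number of vertices. Its likelihood ratio against the Erd\H{o}s--R\'enyi graph is $N^{(p-1)/6+o(1)}$. The analysis has two consequences.

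The first concerns learning. Local maxima of the same kind exist in detectable graphs. They accumulate on the part of the threshold surface where $\lambda_{\mathrm{iso}}<1$, they are fixed points of the exact EM algorithm, and their posteriors are uncorrelated with the planted modules. Where $\lambda_{\mathrm{iso}}>1$, maximizing the likelihood locally gives an informative posterior. Kawamoto's condition thus marks a transition of the exact likelihood.

The second concerns model selection. With two or more edge types, the $\chi^2$ test and Akaike's criterion report modules in an Erd\H{o}s--R\'enyi graph with probability tending to one. The fitted parameters appear to confirm the report, because they lie in the detectable phase.

Earlier results on the maximized likelihood of the SBM require diverging degrees \cite{BCCZ,WangBickel}. For bounded degrees, the likelihood ratio at a fixed parameter below the threshold is governed by short cycles \cite{MNS15,LMX}, and Ref.~\cite{Yuan} built a test from a regularized likelihood ratio. For the Sherrington--Kirkpatrick model, the typical fluctuations of the free energy at a single near-critical temperature were found recently \cite{DuHuang,CLSX}. We need instead the maximum over a whole critical surface, in a sparse graph. Wilks's theorem is known to fail for mixtures \cite{Hartigan}, and for the degree-corrected SBM, which has $O(N)$ parameters \cite{Yan}. Bad local optima in the space of module assignments were studied in Ref.~\cite{CojaOghlan}, while ours lie in the space of parameters. Mastromatteo and Marsili \cite{Marsili} argued that inferred models tend to look critical because distinguishable models accumulate at critical points. Our theorem is a rigorous instance of this idea.

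Section~\ref{Sec:Model} defines the model, and Sec.~\ref{Sec:Inference} states the results. Section~\ref{Sec:Near} collects estimates of the likelihood near the threshold, three of which are proved in the appendices. The maximum is found in Sec.~\ref{Sec:Max}. Sections~\ref{Sec:Phase} and \ref{Sec:Selection} treat the phase diagram and model selection, and Sec.~\ref{Sec:Summary} discusses what remains open.

\section{Labeled SBM}\label{Sec:Model}
Each vertex $i\in\{1,\dots,N\}$ receives an independent uniform label $\sigma_i\in\{\pm1\}$. Given the labels, the pairs $i<j$ are independent. Each pair has an edge of type $\alpha\in\{1,\dots,p\}$ with probability
\begin{align}
\frac{c_\alpha}{N}\,(1+\theta_\alpha\sigma_i\sigma_j),
\end{align}
and no edge with the remaining probability. We denote the labeled graph by $A$. As in Ref.~\cite{Kawamoto}, the average degrees $c_\alpha>0$ are inputs, and $c=\sum_\alpha c_\alpha$. In the notation of that paper, $\theta_\alpha=2x_\alpha-1=\Delta c_\alpha/2c_\alpha$.

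The parameter $\theta$ ranges over $\Theta=[-a,a]^p$, where $a<1$ is any constant with $ca^2>1$. The point $\theta=0$ is the Erd\H{o}s--R\'enyi graph with independent edge types. We use the inner product and norm
\begin{align}
\ip{\theta}{\theta'}=\sum_\alpha c_\alpha\theta_\alpha\theta'_\alpha,\qquad \|\theta\|^2=\sum_\alpha c_\alpha|\theta_\alpha|^2 .
\end{align}
The detectability threshold is the surface $\|\theta\|=1$ \cite{LMX,StephanMassoulie}. The condition $ca^2>1$ says that this surface meets the interior of $\Theta$.

We write $\theta^*\in\Theta$ and $\sigma^*$ for the planted parameter and assignment. For a trial value $\theta$, the radius of the spectral band and the isolated eigenvalue in Ref.~\cite{Kawamoto} are
\begin{align}
\lambda_{\mathrm b}=\|\theta\|,\qquad \lambda_{\mathrm{iso}}=\ip{\theta}{\theta^*}.
\end{align}
The overlap of an assignment with the planted one is $R(\sigma)=N^{-1}\sum_i\sigma_i\sigma_i^*$.

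All model parameters are fixed as $N\to\infty$. An event holds \textit{whp} if its probability tends to one. A quantity is \textit{negligible} if it is $O(N^{-k})$ for every $k$. Constants $C$ are independent of $N$ and may change from line to line.

\section{Statistical inference of the labeled SBM}\label{Sec:Inference}
We normalize the marginal likelihood by its value at $\theta=0$:
\begin{align}
\Lambda(\theta)=\frac{\sum_\sigma \Pr(A,\sigma\,|\,\theta)}{\Pr(A\,|\,0)} .
\end{align}
Let $\hat\theta$ be any maximizer of $\Lambda$ over $\Theta$.

\begin{theorem}\label{Thm1}
Suppose that $\|\theta^*\|<1$.

(a) For every $p\ge1$,
\begin{align}
\frac{\log\Lambda(\hat\theta)}{\log N}\longrightarrow\frac{p-1}{6}\quad\text{in probability.}\label{Height}
\end{align}

(b) If $p\ge2$, there is $\gamma_0>0$ such that for every $\delta>0$, whp,
\begin{align}
\gamma_0\Big(\frac{\log N}{N}\Big)^{1/3}\le\|\hat\theta\|-1\le N^{-1/3+\delta}.\label{Location}
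\end{align}
\end{theorem}

The second theorem allows the graph to be detectable. For a point $u$ with $\|u\|=1$, the \textit{sector} of radius $\rho$ around $u$ is
\begin{align}
V=\{rv:\ v\in U,\ |r-1|\le\rho\},\qquad U=\{v:\ \|v\|=1,\ \|v-u\|\le\rho\}.
\end{align}

\begin{theorem}\label{Thm2}
Let $p\ge2$ and $\theta^*\in\Theta$, and let $u$ be an interior point of $\Theta$ with $\|u\|=1$. Fix any sufficiently small $\rho>0$, and let $\tilde\theta$ be any maximizer of $\Lambda$ over the sector $V$.

(a) If $\ip{u}{\theta^*}<1$, then whp $\tilde\theta$ lies in the interior of $V$, so it is a local maximum of $\Lambda$. It satisfies Eqs.~(\ref{Height}) and (\ref{Location}) in place of $\hat\theta$. Whp, the posterior $\Pr(\sigma\,|\,A,\tilde\theta)$ gives mass $1-o(1)$ to $R^2\le C(\log N)/N$.

(b) If $\ip{u}{\theta^*}>1$, there is $\gamma>0$ such that whp $\Lambda(\tilde\theta)\ge e^{\gamma N}$ and the posterior gives mass $1-o(1)$ to $|R|\ge\gamma$.
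\end{theorem}

The exact EM algorithm replaces $\theta$ by the maximizer over $\theta'\in\Theta$ of $\sum_\sigma\Pr(\sigma|A,\theta)\log\Pr(A,\sigma|\theta')$. This function is strictly concave as soon as every edge type occurs, and its gradient at $\theta'=\theta$ is that of $\log\Lambda$. The local maxima in (a) are therefore fixed points of the algorithm. Taking disjoint sectors shows that their number tends to infinity in probability.

The exponent has a simple heuristic explanation. The critical window has width $N^{-1/3}$. Two points $u,v$ of the threshold surface have roughly independent critical fluctuations once $1-\ip uv\gg N^{-1/3}$, that is, once $\|u-v\|\gg N^{-1/6}$. This gives $N^{(p-1)/6}$ trials. In the Erd\H{o}s--R\'enyi graph, Markov's inequality lets each trial reach height $h$ with probability at most $1/h$. This bound is nearly attained just above the threshold, but not below it.

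\section{Likelihood near the detectability threshold}\label{Sec:Near}

\subsection{Poisson representation}
A \textit{slot} is a triple $e=(i,j,\alpha)$ with $i,j\in\{1,\dots,N\}$. We write $\sigma_e=\sigma_i\sigma_j$ and $\theta_e=\theta_\alpha$. In the Poisson model, slot $e$ produces $A_e$ undirected edges of type $\alpha$ between $i$ and $j$. Given $\sigma^*$, the $A_e$ are independent Poisson variables with means
\begin{align}
\nu_e=\frac{c_\alpha}{2N}(1+\theta^*_e\sigma^*_e).
\end{align}
In both models, the probability of having more than $2cN$ edges is negligible. For a simple graph with at most $2cN$ edges, expanding the logarithms of the nonedge factors shows that its probabilities in the two models agree up to a bounded factor, uniformly in the assignment and the parameter. Hence an event that holds whp in the Poisson model holds whp in the original one, and each term of $\Lambda$ changes by a bounded factor. Our conclusions follow from inequalities that are insensitive to such factors. From now on, $\Prob$ and $\E$ refer to $(\sigma^*,A)$ in the Poisson model.

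Let $\av_\sigma$ be the uniform average over assignments, and define
\begin{align}
Z_\sigma(\theta)=\prod_e(1+\theta_e\sigma_e)^{A_e}e^{-\nu_e\theta_e\sigma_e},\qquad
Z(\theta)=\av_\sigma Z_\sigma(\theta),\qquad
y(\sigma)=\frac1{2N}\Big(\sum_i\sigma_i\Big)^2 .
\end{align}
The variable $Z_\sigma(\theta)$ is the density that changes the means from $\nu_e$ to $\nu_e(1+\theta_e\sigma_e)$. Writing $\sigma\sigma^*$ for the entrywise product, we have
\begin{align}
\Lambda(\theta)=\av_\sigma\Big[Z_\sigma(\theta)\,e^{\ip{\theta}{\theta^*}y(\sigma\sigma^*)}\Big].\label{LambdaZ}
\end{align}
In particular, $\Lambda=Z$ when $\theta^*=0$. For a weight $w=w(\sigma,\sigma^*)\ge0$, we put $Z^w=\av_\sigma[wZ_\sigma]$.

For uniform $\sigma$, the variable $y(\sigma)$ converges in law to half the square of a standard Gaussian, whose moments bound its own. Thus, for $0\le t<1$,
\begin{align}
\E e^{ty}\le(1-t)^{-1/2},\qquad \E[ye^{ty}]\le(1-t)^{-3/2}.\label{Gauss}
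\end{align}
The Poisson generating function gives, also for complex parameters,
\begin{align}
\E[Z_\sigma(\theta)Z_{\sigma'}(\theta')\,|\,\sigma^*]
=\exp\big[\ip{\theta}{\theta'}y+\ip{\theta\theta'}{\theta^*}y'\big],\qquad
y=y(\sigma\sigma'),\quad y'=y(\sigma\sigma'\sigma^*).\label{Second}
\end{align}
Here $|\ip{\theta\theta'}{\theta^*}|\le a\|\theta\|\|\theta'\|$. When $\sigma,\sigma',\sigma^*$ are independent and uniform, $y$ and $y'$ are independent.

If there are at most $2cN$ edges, moving $\theta$ by $N^{-2}$ changes every $Z_\sigma$ by a factor $1+O(1/N)$. To bound a supremum over a subset of $\Theta$, it therefore suffices to take a union bound over a \textit{net} of $O(N^{2p})$ of its points.

\subsection{Three estimates}
The first estimate shows that the likelihood is small beyond the critical window. It is proved in Appendix~\ref{App:Cycles}.

\begin{lemma}\label{LemOut}
For every $\delta>0$, $\E\min\{Z(\theta),1\}$ is negligible, uniformly over $\theta\in\Theta$ with $\|\theta\|\ge1+N^{-1/3+\delta}$. Hence, for every $k$, we have $Z\le N^{-k}$ on this whole set, except with negligible probability.
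\end{lemma}

The second moment grows too fast to be useful inside the window. The next estimate, proved in Appendix~\ref{App:Moment}, replaces it. What will matter is that $2/5<1/2$ and $2/15<1/6$.

\begin{lemma}\label{LemMoment}
There are $s\in(0,1/8]$, $\epsilon_0>0$ and $C$, depending only on $a$, such that for $\theta\in\Theta$,
\begin{align}
\E Z(\theta)^{1+s}&\le C(1-\|\theta\|)^{-2s/5}&&\text{if }\|\theta\|<1,\label{MomSub}\\
\E Z(\theta)^{1+s}&\le N^{2s/15}e^{CN\epsilon^3}&&\text{if }\|\theta\|\le1+\epsilon\text{ and } N^{-1/3}\le\epsilon\le\epsilon_0.\label{MomCrit}
\end{align}
\end{lemma}

Since $a<1$ is arbitrary, we choose the constants so that the lemma also holds on $\Theta'=[-a',a']^p$, where $a'=(1+a)/2$.

The third estimate, proved in Appendix~\ref{App:Width}, says that the likelihood has no narrow peaks. At distance $\eta$ from the threshold, a peak has width about $\eta$ in the radial direction and $\sqrt\eta$ in the others.

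\begin{lemma}\label{LemWidth}
Let $N^{-1/3}\le\epsilon\le N^{-1/4}$, $B=N\epsilon^3+\log N$, and $\eta(\theta)=\max\{\epsilon,1-\|\theta\|\}$. Let $0\le w\le N^{O(1)}$ and $1\le\kappa\le2$. For any deterministic set $\mathcal S\subset\Theta\cap\{\|\theta\|\le1+\epsilon\}$, whp,
\begin{align}
\sup_{\mathcal S}\,(Z^w)^\kappa\le C+CB^{4p}\int_{\mathcal S^+}Z^w(\theta)^\kappa\,\eta(\theta)^{-(p+1)/2}\,d\theta,
\end{align}
where $\mathcal S^+=\{\theta\in\Theta':\ \|\theta\|\le1+4\epsilon,\ \operatorname{dist}(\theta,\mathcal S)\le C\sqrt{\eta(\theta)}\}$.
\end{lemma}

\subsection{Response to an added edge}
For a function $F$ of $(\sigma^*,A)$, let $D_eF$ be its change when $A_e$ increases by one, and put $|\nabla F|^2=\sum_e\nu_e(D_eF)^2$. We have $D_eZ_\sigma=\theta_e\sigma_eZ_\sigma$, so $|D_eZ|\le aZ$ and $|\nabla Z|^2\le cNZ^2$. Differentiating a Poisson expectation with respect to its means gives, for bounded $F$,
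\begin{align}
r\frac{d}{dr}\E[FZ(r\theta)]=\E\sum_e\nu_e\,D_eF\,D_eZ(r\theta).\label{Dirichlet}
\end{align}

Delete each edge with probability $1-e^{-t}$, and add independent Poisson edges $A'_e$ with means $\nu'_e=(1-e^{-t})\nu_e$. Let $T_tF$ be the conditional mean of $F$ after this operation. Given $\sigma^*$, the operators $T_t$ form a symmetric Markov semigroup, and
\begin{align}
T_tZ_\sigma(\theta)=Z_\sigma(e^{-t}\theta),\qquad\qquad |\nabla T_tF|^2\le1/t\quad\text{if }|F|\le1.\label{Semigroup}
\end{align}
The identity follows from the generating function. For the inequality, note that $D_eT_tF$ is $e^{-t}/\nu'_e$ times the conditional covariance of $F$ with $A'_e$. Bessel's inequality then gives $|\nabla T_tF|^2\le e^{-2t}/(1-e^{-t})\le 1/t$.

\begin{lemma}\label{LemGrad}
Let $0<\delta<1/12$, $\epsilon=N^{-1/3+\delta}$ and $B=N^{3\delta}$. Except with negligible probability, $|\nabla Z|^2\le CB\epsilon^{-1}Z^2+1$ for all $\theta\in\Theta$ with $\|\theta\|\le1+2\epsilon$.
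\end{lemma}

\begin{proof}
Add independent Poisson edges $A'$ with means $\epsilon\nu_e$. Let $Z^+$ be the analogue of $Z$ for the enlarged graph, whose degrees are $(1+\epsilon)c_\alpha$. Given $(\sigma^*,A)$, the ratio $L=Z^+/Z$ is a probability density for $A'$. Under it, $A'_e$ has mean $\epsilon\nu_e(1+x_e)$, where $x_e=D_eZ/Z$. Write $\E'$ for the mean over $A'$. Gibbs' inequality, applied against independent Poisson variables with these means, gives
\begin{align}
\E'[L\log L]\ge\epsilon\sum_e\nu_e\big[(1+x_e)\log(1+x_e)-x_e\big]\ge\frac{\epsilon|\nabla Z|^2}{3Z^2}.
\end{align}
By Jensen's inequality, $\E'L^{1+s}\ge\exp(s\E'[L\log L])$. Lemma~\ref{LemMoment} for $Z^+$ therefore yields
\begin{align}
\E\Big[Z^{1+s}\exp\Big(\frac{s\epsilon|\nabla Z|^2}{3Z^2}\Big)\Big]\le e^{CB}.
\end{align}
For large $C'$, the event that $Z\ge1/N$ and $|\nabla Z|^2/Z^2\ge C'B/\epsilon$ thus has probability at most $e^{-B}$. If $Z\le2/N$, then $|\nabla Z|^2\le1$. A union bound over a net completes the proof, since $|\nabla Z|^2/Z^2$ changes by $O(1)$ when $\theta$ moves by $N^{-2}$.
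\end{proof}

\section{Maximum of the likelihood}\label{Sec:Max}

\subsection{Upper bounds}
\begin{proposition}\label{PropUp}
Suppose that $\ip{\theta}{\theta^*}\le b$ on a compact set $K\subset\Theta$, where $0\le b<1$. There are $\gamma_0,\gamma_1>0$ such that for every $\delta\in(0,1)$, the following hold whp on $K$.

(i) The assignments with $R^2>C(\log N)/N$ contribute at most $1/N$ to $\Lambda$.

(ii) $\Lambda\le2/N$ wherever $\|\theta\|\ge1+N^{-1/3+\delta}$.

(iii) Both $\Lambda$ and $Z$ are at most $N^{(p-1)/6+\delta}$.

(iv) If $p\ge2$ and $K$ is a sector, then $\Lambda\le N^{(p-2)/6+\delta}$ on its boundary.

(v) If $p\ge2$, then $\Lambda\le N^{(p-1)/6-\gamma_1}$ wherever $\|\theta\|\le1+\gamma_0[(\log N)/N]^{1/3}$.
\end{proposition}

\begin{proof}
Write $y=y(\sigma\sigma^*)=NR^2/2$. Both $\Lambda$ and $Z$ are bounded term by term by $\av_\sigma[Z_\sigma e^{by}]$. By Eq.~(\ref{Gauss}), the terms with $y>k\log N$ have total mean at most $CN^{-(1-b)k/2}$. For large $k$, Markov's inequality on a net proves (i). It also gives $\Lambda,Z\le Z^w+1/N$ with $w=e^{by}\mathbf 1\{y\le k\log N\}$. Since $Z^w\le N^kZ$, Lemma~\ref{LemOut} proves (ii), and the same bound for $Z$.

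For (iii) and (iv), put $\epsilon=N^{-1/3+\delta/(13p)}$. By (ii), only the region $\|\theta\|\le1+\epsilon$ matters. Apply Lemma~\ref{LemWidth} with $\kappa=1$. We have $\E Z^w\le C$, $B^{4p}\le CN^{12\delta/13}$, and
\begin{align}
\int_{\|\theta\|\le1+4\epsilon}\eta^{-(p+1)/2}d\theta\le C\epsilon^{-(p-1)/2}\log N.\label{Count}
\end{align}
Markov's inequality gives (iii). If $\mathcal S$ lies on the boundary of a sector, the section of $\mathcal S^+$ at each radius has area $O(\sqrt\eta)$. The integral is then at most $C\epsilon^{-(p-2)/2}\log N$, which gives (iv).

For (v), put $\epsilon=\gamma_0[(\log N)/N]^{1/3}$. If $\gamma_0$ is small, Eq.~(\ref{MomCrit}) gives $\E Z^{1+s}\le N^{3s/20}$ for $\|\theta\|\le1+4\epsilon$. Choose $\mu>1$ with $\mu b<1$, and define $\kappa\in(1,2)$ by $1-1/\kappa=(1-1/\mu)s/(1+s)$. H\"older's inequality, applied first to $\av_\sigma$ and then to $\E$, gives
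\begin{align}
Z^w\le Z^{1-1/\mu}\big(Z^{w^\mu}\big)^{1/\mu},\qquad \E(Z^w)^\kappa\le CN^{3(\kappa-1)/20}.
\end{align}
By Lemma~\ref{LemWidth} and Eq.~(\ref{Count}), whp $\sup(Z^w)^\kappa\le N^{(p-1)/6+3(\kappa-1)/20+o(1)}$ in this region. This proves (v), because $3/20<(p-1)/6$.
\end{proof}

\subsection{Average over directions}
Let $p\ge2$, and fix a sector $V\subset\Theta$ with $\rho\le1/2$. Let $dv$ be the uniform probability measure on its cap $U$, and put
\begin{align}
\bar Z(r)=\int_U Z(rv)\,dv .
\end{align}
For $r^2\le2$, with $y,y'$ as in Eq.~(\ref{Second}),
\begin{align}
\Big|\sum_e\nu_eD_eZ(rv)\,D_eZ(rv')\Big|\le\Gamma_r(v,v'):=2\av_{\sigma,\sigma'}\big[(y+y')Z_\sigma(rv)Z_{\sigma'}(rv')\big].
\end{align}
Suppose that $r^2\le\min\{1+\phi^2/4,\,(1+a)/(2a)\}$, where $0<\phi<1$. If $\|v-v'\|\ge\phi$, then $1-r^2\ip v{v'}\ge\|v-v'\|^2/4$. Equations~(\ref{Gauss}) and (\ref{Second}) then give $\E\Gamma_r\le C\|v-v'\|^{-3}$, and so
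\begin{align}
\E\iint_{\|v-v'\|\ge\phi}\Gamma_r\,dv\,dv'\le C\phi^{-2}.\label{Far}
\end{align}

The next lemma says that the average of $Z$ over the critical cap is bounded away from zero in probability.

\begin{lemma}\label{LemPos}
If $0\le F_N\le1$ are functions of $(\sigma^*,A)$ and $\E[F_N\bar Z(1)]\to0$, then $\E F_N\to0$.
\end{lemma}

\begin{proof}
\textit{Step 1.} Put $\beta=s/30$. We show that for all small $\eta>0$, uniformly in $N$,
\begin{align}
\E|\nabla\bar Z(1-\eta)|\le C\eta^{-1/2+\beta}.\label{GradBar}
\end{align}
Let $r=1-\eta$ and $\phi=\eta^{1/2-\beta}$. We have $|\nabla\bar Z|^2\le\iint\Gamma_r$. We split this into three nonnegative parts and bound the mean square root of each.

The pairs with $\|v-v'\|\ge\phi$ contribute at most $C/\phi$, by Eq.~(\ref{Far}). The terms with $y+y'>\eta^{-1-\beta}$ have mean at most
\begin{align}
2e^{-\eta^{-\beta}/2}\,\E\big[(y+y')e^{(1-\eta/2)(y+y')}\big]\le C .
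\end{align}
For the remaining terms, cover $U$ by $O(\phi^{1-p})$ sets $U_k$ of measure $O(\phi^{p-1})$, such that any two points within distance $\phi$ lie in a common set. These terms sum to at most $2\eta^{-1-\beta}\sum_kZ_k^2$, where $Z_k=\int_{U_k}Z(rv)dv$. By Eq.~(\ref{MomSub}) and $p\ge2$,
\begin{align}
\E\Big(\sum_kZ_k^2\Big)^{1/2}\le\Big(\sum_k\E Z_k^{1+s}\Big)^{\frac1{1+s}}
\le C\big(\phi^{p-1}\eta^{-2/5}\big)^{\frac s{1+s}}\le C\eta^{3\beta/2}.
\end{align}
This proves Eq.~(\ref{GradBar}).

\textit{Step 2.} Let $|F|\le1$. For fixed $t$, we have $\E[F\bar Z(r)]=\E[T_tF\cdot\bar Z(re^t)]$. Differentiate in $r$ using Eq.~(\ref{Dirichlet}), and then set $t=(1-r)/2$. Equations~(\ref{Semigroup}) and (\ref{GradBar}) bound the derivative by $C(1-r)^{-1+\beta}$. Integrating and optimizing over $F$, we obtain, for $r$ close to one,
\begin{align}
\E|\bar Z(r)-\bar Z(r')|\le C(1-r)^\beta\qquad(r\le r'\le1).\label{Cauchy}
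\end{align}

\textit{Step 3.} We use small subgraph conditioning in the form of Theorem~1 of Ref.~\cite{Janson}. Suppose that counts $X_\omega$ converge jointly to independent Poisson variables, with means $\mu_\omega$ under $\Prob$ and means $\mu_\omega(1+\delta_\omega)$ under $Z\,d\Prob$. Suppose also that $\E Z^2\to\exp\sum_\omega\mu_\omega\delta_\omega^2<\infty$. Then $Z$ converges in law, jointly with the counts, to
\begin{align}
W=\prod_\omega(1+\delta_\omega)^{X_\omega}e^{-\mu_\omega\delta_\omega}.\label{Product}
\end{align}
Here $X_\omega$ denotes the limiting count, and the product converges almost surely and has mean one.

Let $\omega$ be a word $(\alpha_1,\dots,\alpha_k)$, $k\ge1$, up to rotation and reversal, and let $n_\omega$ be the number of sequences that represent it. Let $X_\omega$ count the cycles with these edge types, including loops and double edges. Write $\theta^\omega=\prod_i\theta_{\alpha_i}$. The usual factorial moment computation for short cycles \cite{MNS15} gives the required Poisson limits, with
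\begin{align}
\mu_\omega=\frac{n_\omega}{2k}\,\big(1+(\theta^*)^\omega\big)\prod_ic_{\alpha_i},\qquad\delta_\omega=\theta^\omega .
\end{align}
Indeed, overlapping cycles contribute $O(1/N)$, and the mean of $\prod_e(1+\theta_e\sigma_e)$ around a cycle is $1+\theta^\omega$. For fixed $\|\theta\|<1$, Eq.~(\ref{Second}) gives
\begin{align}
\E Z(\theta)^2\to\big(1-\|\theta\|^2\big)^{-1/2}\big(1-\ip{\theta\theta}{\theta^*}\big)^{-1/2}=\exp\sum_\omega\mu_\omega\delta_\omega^2 .
\end{align}
So the theorem applies, and we write $W(\theta)$ for the limit.

Pass to any subsequence along which $F_N$ and the counts converge jointly in law, and call the limit of the first coordinate $F$. Put $\bar W(r)=\int_UW(rv)dv$. Uniform integrability for each $v$ and bounded convergence in $v$ give $\E[F_N\bar Z(r)]\to\E[F\bar W(r)]$ for $r<1$. The same holds for bounded functions of finitely many counts in place of $F_N$. Hence Eq.~(\ref{Cauchy}) holds for $\bar W$ when $r'<1$, and $\bar W(1-2^{-j})$ converges almost surely and in $L^1$ to a variable $\bar W_\infty$ of mean one.

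Each factor in Eq.~(\ref{Product}) is bounded away from zero and infinity as $\theta$ ranges over $\Theta$. As in Kahane's theory of multiplicative chaos \cite{Kahane}, $\{\bar W_\infty>0\}$ is therefore a tail event of the independent counts. By Kolmogorov's law it has probability one. The hypothesis and Eq.~(\ref{Cauchy}) give $\E[F\bar W_\infty]=0$, so $F=0$ almost surely.
\end{proof}

\subsection{Lower bound}
The average $\bar Z(r)$ is of order one at $r=1$ and vanishes beyond the critical window. We show that it cannot lose this mass unless $Z$ becomes very large in some direction.

\begin{proposition}\label{PropLow}
Let $p\ge2$, and suppose that $\ip{\theta}{\theta^*}\le b<1$ on the sector $V$. For every $\delta>0$, whp $\max_V\Lambda\ge N^{(p-1)/6-\delta}$.
\end{proposition}

\begin{proof}
It suffices to obtain the exponent $(p-1)/6-O(\delta)$ for all small $\delta$. Put
\begin{align}
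\epsilon=N^{-1/3+\delta},\qquad B=N^{3\delta},\qquad\phi=B\sqrt\epsilon,\qquad h=\phi^{1-p}B^{-3}=N^{(p-1)/6-O(\delta)}.
\end{align}
Let $\av$ be the uniform average over the window $r\in[1,1+2\epsilon]$, $v\in U$. Define
\begin{align}
S=\av Z(rv)^2,\qquad J=\av|\nabla Z(rv)|^2,\qquad F=\chi(S/h),\qquad H(r)=\E[F\bar Z(r)],
\end{align}
where $\chi$ equals one on $[0,1]$, vanishes on $[2,\infty)$, and is linear in between. We show that $H(1)\to0$.

First, the mean of $H$ over $[1+\epsilon,1+2\epsilon]$ tends to zero. Indeed, by Lemma~\ref{LemOut}, $Z\le1/N$ on this half of the window except with negligible probability, and we always have $F\av Z\le\sqrt{2h}$.

Second, $H$ is almost constant in the window. Adding an edge multiplies $S$ by at least $(1-a)^2$, so $\nabla F=0$ unless $S\le Ch$. Also $|D_eS|\le3\av[Z|D_eZ|]$, so $|\nabla F|^2\le9SJ/h^2$. If $S\le Ch$ and the conclusion of Lemma~\ref{LemGrad} holds, then
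\begin{align}
J\le CBh/\epsilon,\qquad|\nabla F|^2\le CB/\epsilon .
\end{align}
Splitting the pairs of directions at distance $\phi$, and using the Cauchy--Schwarz inequality for the close pairs, we have
\begin{align}
\av|\nabla\bar Z(r)|^2\le\av\iint_{\|v-v'\|\ge\phi}\Gamma_r\,dv\,dv'+C\phi^{p-1}J .
\end{align}
We insert these bounds into Eq.~(\ref{Dirichlet}). The exceptional event of Lemma~\ref{LemGrad} contributes a negligible amount, because $\av|\nabla\bar Z|^2\le J\le CNh$ whenever $\nabla F\ne0$. By Eq.~(\ref{Far}), for every $r\in[1,1+2\epsilon]$,
\begin{align}
|H(r)-H(1)|\le C\epsilon\Big(\frac B\epsilon\Big)^{1/2}\Big(\frac1{\phi^2}+\frac{\phi^{p-1}Bh}{\epsilon}\Big)^{1/2}+o(1)=C\Big(\frac2B\Big)^{1/2}+o(1).
\end{align}
Thus $H(1)\to0$. Lemma~\ref{LemPos} gives $\E F\to0$, so $S>h$ whp.

It remains to pass from $Z$ to $\Lambda$. Put $\zeta=1/(2c)$, so that $\zeta|\ip{\theta}{\theta^*}|\le1/2$. By Eq.~(\ref{LambdaZ}) and H\"older's inequality, $Z^{1+\zeta}\le\Lambda^\zeta Z^w$ with $w=e^{y(\sigma\sigma^*)/2}$. Hence
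\begin{align}
h<S\le\big(\max_VZ\big)^{1-\zeta}\big(\max_V\Lambda\big)^{\zeta}\,\av Z^w .
\end{align}
The last factor has bounded mean, so it is at most $\log N$ whp. Proposition~\ref{PropUp}(iii) bounds the first factor, and we obtain $\max_V\Lambda\ge N^{(p-1)/6-O(\delta)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm1}]
First let $\theta^*=0$. Apply Proposition~\ref{PropUp} with $K=\Theta$, and Proposition~\ref{PropLow} with any small sector. For $p=1$, use $\Lambda(0)=1$ as the lower bound. This proves (a). Parts (ii) and (v) of Proposition~\ref{PropUp} exclude every point that violates Eq.~(\ref{Location}), which proves (b).

Now let $\|\theta^*\|<1$. By Eqs.~(\ref{Gauss}) and (\ref{Second}), $\Lambda(\theta^*)$ has bounded second moment in the Erd\H{o}s--R\'enyi graph. By the Cauchy--Schwarz inequality, any property of $A$ that holds whp for that graph also holds whp under $\theta^*$.
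\end{proof}

\section{Detectability phase diagram}\label{Sec:Phase}

\subsection{Uninformative side}
\begin{proof}[Proof of Theorem~\ref{Thm2}(a)]
For small $\rho$, we have $V\subset\Theta$ and $\ip{\theta}{\theta^*}\le b<1$ on $V$. By Propositions~\ref{PropUp}(iii) and \ref{PropLow}, the maximum over $V$ is $N^{(p-1)/6+o(1)}$. By Proposition~\ref{PropUp}(iv), it is not attained on the boundary. Parts (ii) and (v) give its location, and part (i) gives the bound on the overlap.
\end{proof}

\subsection{Informative side}
We use reverse hypercontractivity. By Corollary~1.11 of Ref.~\cite{MOS}, if $T_t$ resamples each coordinate of a finite product space with probability $1-e^{-t}$, then for $f>0$ and $\zeta=\tanh(t/2)$,
\begin{align}
\E(T_tf)^{-\zeta}\le1/\E f^\zeta .\label{Reverse}
\end{align}
Approximating each $A_e$ by a sum of Bernoulli variables shows that this also holds for our semigroup, given $\sigma^*$, whenever $f$ and $1/f$ grow at most exponentially in $\sum_eA_e$. If $\E f=1$, H\"older's inequality bounds the right-hand side by $\E f^2$.

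\begin{proof}[Proof of Theorem~\ref{Thm2}(b)]
Choose $r<1$ such that $\theta=ru\in V$ and $b=\ip{\theta}{\theta^*}>1$. Choose $t>0$ with $\tau=(re^t)^2<1$. Let $m>0$ be a small constant, rounded to a possible value of $R$, and let $Z_m$ be the average of $Z_\sigma$ over $\{R=m\}$. Equation~(\ref{LambdaZ}) and the standard bound on binomial coefficients give
\begin{align}
\Lambda(\theta)\ge\frac{Z_m(\theta)}{N+1}\exp\Big[N\Big(\frac{b-1}2m^2-m^4\Big)\Big].\label{Slice}
\end{align}
The uniform law on $\{R=m\}$ is at most $N+1$ times the law under which the $\sigma_i\sigma_i^*$ are independent with mean $m$. For two samples $\sigma,\sigma'$ from the latter, the products $\sigma_i\sigma'_i$ are independent with mean $m^2$, and $\sigma\sigma'\sigma^*$ is uniform and independent of them. With $\xi$ a standard Gaussian, Hoeffding's lemma gives
\begin{align}
\E e^{\tau y(\sigma\sigma')}=\E\exp\Big(\xi\sqrt{\tau/N}\sum_i\sigma_i\sigma_i'\Big)\le\E e^{\xi\sqrt{\tau N}m^2+\tau\xi^2/2}\le Ce^{CNm^4}.
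\end{align}
Equations~(\ref{Second}), (\ref{Semigroup}) and (\ref{Reverse}) now yield
\begin{align}
\E Z_m(\theta)^{-\zeta}\le\E Z_m(e^t\theta)^2\le CN^2e^{CNm^4}.
\end{align}
Hence whp $Z_m(\theta)\ge e^{-C'Nm^4}$, with $C'$ independent of $m$. For small $m$, Eq.~(\ref{Slice}) gives $\Lambda(\tilde\theta)\ge\Lambda(\theta)\ge e^{\gamma'N}$ for some $\gamma'>0$.

Finally, Markov's inequality on a net gives $\max_\Theta Z\le N^{2p+1}$ whp. The assignments with $|R|<\gamma$ therefore contribute at most $N^{2p+1}e^{c\gamma^2N/2}$ to $\Lambda(\tilde\theta)$. This is a vanishing fraction when $\gamma$ is small.
\end{proof}

\subsection{Comparison with the algorithmic threshold}
Reference~\cite{Kawamoto} starts the EM algorithm with equal strengths for all edge types and with the correct signs. Its estimate then reaches the threshold surface at the point $u$ with $u_\alpha=\pm1/\sqrt c$, the signs being those of $\theta^*_\alpha$. This point is interior to $\Theta$. At it, the boundary $\ip u{\theta^*}=1$ between the two cases of Theorem~\ref{Thm2} reads
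\begin{align}
\sum_\alpha|\Delta c_\alpha|=2\sqrt c ,
\end{align}
which is the algorithmic detectability threshold of that paper.

For example, take $(c_1,c_2)=(3,5)$ and $\theta^*=(0.7,-0.1)$. The graph is detectable, since $\|\theta^*\|^2=1.52$. However, $\ip u{\theta^*}\approx0.92$. The exact likelihood therefore has, whp, an uninformative local maximum in any fixed neighborhood of the point where the approximate algorithm is predicted to stop.

\section{Overfitting and model selection}\label{Sec:Selection}
Consider the rule that prefers the SBM to the Erd\H{o}s--R\'enyi graph when $\log\Lambda(\hat\theta)>k\log N$.

\begin{corollary}
If $\|\theta^*\|>1$, the rule selects the SBM whp, for every constant $k$. If $\|\theta^*\|<1$, then whp it selects the Erd\H{o}s--R\'enyi graph when $k>(p-1)/6$, and the SBM when $k<(p-1)/6$.
\end{corollary}

\begin{proof}
The second statement is Theorem~\ref{Thm1}(a). For the first, the probability under $\theta^*$ that $\Lambda(\theta^*)\le N^k$, for $k\ge0$, is at most $N^k$ times the mean of $\min\{\Lambda(\theta^*),1\}$ in the Erd\H{o}s--R\'enyi graph. This is negligible by Lemma~\ref{LemOut} with planted parameter zero.
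\end{proof}

The Bayesian information criterion has $k=p/2$, so it switches between the two models exactly at the detectability threshold. Akaike's criterion and the $\chi^2$ test compare $\log\Lambda(\hat\theta)$ with a constant. For $p\ge2$, they reject a true Erd\H{o}s--R\'enyi graph whp. The same failure occurs for any fixed family of models that contains ours, such as labeled SBMs with more modules and general affinity matrices, because enlarging the family can only raise the maximum.

\section{Summary and Discussion}\label{Sec:Summary}
We have found the height of the maximum of the exact likelihood, and its distance from the threshold, in the undetectable phase of the symmetric two-module SBM with several edge types. The estimate is drawn to the detectable side of the threshold, wherever the planted parameter lies strictly inside that phase. An estimate slightly above the threshold is therefore not by itself evidence of a modular structure. In detectable graphs the same maxima survive as local maxima on the part of the surface where $\lambda_{\mathrm{iso}}<1$.

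Theorem~\ref{Thm2} describes the likelihood and the fixed points of the exact EM algorithm. It does not say which fixed point a given trajectory reaches. We have also not treated the borderline cases $\|\theta^*\|=1$ in Theorem~\ref{Thm1} and $\ip u{\theta^*}=1$ in Theorem~\ref{Thm2}, or the location of the estimate for $p=1$. We expect the lower bound in Eq.~(\ref{Location}) to be of the correct order.

Our proofs use two modules in an essential way. With many modules, the information-theoretic threshold separates from the point where BP becomes unstable \cite{Decelle}. It would be interesting to know whether maximum likelihood is then drawn to the former, and with what exponent.

\appendix

\section{Long cycles}\label{App:Cycles}
We prove Lemma~\ref{LemOut} with a signed cycle count. Such statistics are standard for the SBM \cite{MNS18,Banerjee,HopkinsSteurer}, and lengths of order $N^{1/3}$ are familiar from the spectral edge of random matrices \cite{FeldheimSodin}.

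We may assume that $\delta$ is small. Put $\tau=\|\theta\|^2$ and $\ell=\lfloor N^{1/3-\delta/2}\rfloor$, so that $\tau^{-\ell}$ is negligible. For $i\ne j$, let
\begin{align}
Y_{ij}=\frac N\tau\sum_{e\text{ joining }i,j}\theta_e(A_e-\nu_e).
\end{align}
Let $X$ be the average of $Y_\xi=\prod_{ij\in\xi}Y_{ij}$ over all cycles $\xi$ of length $\ell$ in the complete graph. We consider the laws $Z(\theta')\,d\Prob$ for $\theta'=0$ and $\theta'=\theta$. Under them, $\sigma$ and $\sigma^*$ are independent and uniform, and $A_e$ has conditional mean $\nu_e(1+\theta'_e\sigma_e)$. The mean $\bar X$ of $X$ is zero in the first case. In the second, it is $1+(\ip{\theta\theta}{\theta^*}/\tau)^\ell=1+O(a^\ell)$. We show that in both cases, for every $k$,
\begin{align}
\E(X-\bar X)^{2k}\le C_k(\ell^3/N)^k .\label{CycleMoment}
\end{align}
The test $X>1/2$ then has negligible errors of both kinds. Their sum bounds $\E\min\{Z,1\}$, which proves the first claim. The second follows by Markov's inequality on a net.

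Given the labels, all cumulants of $\tau Y_{ij}/N$ are $O(1/N)$. Hence, for $1\le m\le2k$, the conditional mean of $Y_{ij}^m$ is at most $(N/\tau)^{m-1}\pi_m(i,j)$ in modulus, where
\begin{align}
\pi_1&=\frac1\tau\sum_\alpha c_\alpha\theta_\alpha^2(1+\theta^*_\alpha\sigma_i^*\sigma_j^*),&
\pi_m&=\frac1\tau\sum_\alpha c_\alpha\theta_\alpha^2(1+\theta^*_\alpha\sigma_i^*\sigma_j^*)(1+\theta'_\alpha\sigma_i\sigma_j)+\frac{C_k}N\quad(m\ge2).
\end{align}
Each $\pi_m$ is at most $5$, and its mean over the labels of either endpoint is $1+O(1/N)$.

Write the left-hand side of Eq.~(\ref{CycleMoment}) as the average of $\E\prod_t(Y_{\xi_t}-\bar X)$ over independent uniform cycles $\xi_1,\dots,\xi_{2k}$. Let $G_t$ be the union of the first $t$ cycles, and let $I_t$ consist of the vertices and edges common to $\xi_t$ and $G_{t-1}$. Let $j_t$ be the number of components of $I_t$, and put $j=\sum_tj_t$. We write $g$ for the number of independent cycles of a graph, that is, edges minus vertices plus components. Adding $\xi_t$ raises $g$ by at most $\max\{1,j_t\}$, so $g(G_t)\le2k+j$.

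A term vanishes if one cycle is vertex-disjoint from all the others. Otherwise $G_{2k}$ has at most $k$ components. It also has at least $2k-j$, so $j\ge k$. Expand the product, bound $\pi_m$ by $5$ outside a spanning forest, and average over the labels one leaf at a time. This bounds the term by
\begin{align}
C_k\,5^{2k+j}\prod_t(N/\tau)^{|E(I_t)|}.
\end{align}

We now average over $\xi_t$, given the earlier cycles and restricted to a given value of $j_t$. Suppose first that $I_t$ consists of $j_t$ paths, some of which may be single vertices. Their endpoints can be chosen in at most $(2k\ell)^{2j_t}$ ways. At most $2^{g(G_{t-1})}$ edge sets of $G_{t-1}$ have a prescribed set of vertices of odd degree. A uniform cycle contains a given system of such paths with probability at most $2(2\ell)^{j_t}N^{-|E(I_t)|-j_t}$, because $\ell^2=o(N)$. The restricted average of $(N/\tau)^{|E(I_t)|}$ is thus at most
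\begin{align}
2^{2k+j+1}(8k^2\ell^3/N)^{j_t}.
\end{align}
The only other case is $I_t=\xi_t$, where $j_t=1$. It contributes at most $2^{2k+j}\,4\ell\tau^{-\ell}$, which is smaller. The total is at most $C_k\sum(C_k\ell^3/N)^j$, summed over $(j_1,\dots,j_{2k})$ with $j\ge k$. This proves Eq.~(\ref{CycleMoment}).

\section{Fractional moment of the likelihood}\label{App:Moment}
We prove Lemma~\ref{LemMoment} by comparing the model with a noiseless one whose average degree is $\tau=\|\theta\|^2$. The idea of comparing inference with percolation comes from Refs.~\cite{AbbeBoix,PolyanskiyWu}. We implement it by an interpolation of the kind used for diluted spin glasses \cite{FranzLeone}. We take $\epsilon_0$ so small that $\tau\le2$ and $a^2\tau\le a$.

\subsection{Comparison with a random bipartite graph}
Fix $\sigma^*$ and a weight $w\ge0$. For $t\in[0,1]$, give the original slots the means $t\nu_e$. Add new slots $(i,j,0)$ with $\theta_e=-1$ and means $(1-t)\tau(1+a\sigma^*_e)/2N$. Let $Z_t$ be the analogue of $Z^w$ for this system. When $Z_t>0$, let $m_{ij}$ be the mean of $\sigma_i\sigma_j$ under the weights $wZ_\sigma$.

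The derivative of $\E Z_t^{1+s}$ with respect to the mean of slot $e$ is $\E[Z_t^{1+s}\psi(\theta_em_e)]$, where
\begin{align}
\psi(x)=(1+x)^{1+s}-1-(1+s)x=\sum_{k\ge2}\psi_k(-x)^k .
\end{align}
All $\psi_k$ are positive, and the series converges absolutely on $[-1,1]$. Therefore
\begin{align}
\frac d{dt}\E Z_t^{1+s}=\frac1{2N}\E\Big[Z_t^{1+s}\sum_{k\ge2}\psi_k\sum_{i,j}m_{ij}^k\big(d_k+d_k'\sigma_i^*\sigma_j^*\big)\Big],
\end{align}
where $d_k=\sum_\alpha c_\alpha(-\theta_\alpha)^k-\tau\le0$ and $d'_k=\sum_\alpha c_\alpha(-\theta_\alpha)^k\theta_\alpha^*-a\tau\le0$. The matrix $(m_{ij}^k)$ is positive semidefinite by the Schur product theorem. Hence the derivative is nonpositive, and $\E(Z^w)^{1+s}\le\E Z_0^{1+s}$.

At $t=0$, $Z_\sigma$ vanishes unless $\sigma$ is a proper two-coloring of the graph. In that case it equals $2^{\sum_eA_e}e^{\tau y(\sigma)+a\tau y(\sigma\sigma^*)}$. Let $w$ be the indicator of $n\le y(\sigma)+y(\sigma\sigma^*)<n+1$, for an integer $n\ge0$. Then $\av_\sigma w\le4e^{-n/2}$ by Hoeffding's inequality. Each component has at most two proper colorings, so $Z_0\le e^{2(n+1)}2^g$, where $g$ is the number of independent cycles. Thus
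\begin{align}
\E Z_0^{1+s}\le e^{2s(n+1)}\av_\sigma\big[w\,\E(Z_\sigma2^{sg})\big].\label{Bip}
\end{align}

The inner expectation is the mean of $2^{sg}$ in the graph with slot means $\tau(1+a\sigma_e^*)(1-\sigma_e)/2N$. Move these means linearly to $\tau(1+a\sigma_e^*)/2N$. The direction of motion is a positive semidefinite matrix. Adding an edge $ij$ multiplies $2^{sg}$ by $1+(2^s-1)\mathbf 1\{i\text{ is connected to }j\}$, and these indicators also form a positive semidefinite matrix. So the mean of $2^{sg}$ can only increase.

The final graph does not depend on $\sigma$. Since $s\le1/8$, we can sum Eq.~(\ref{Bip}) over $n$ by the triangle inequality in $L^{1+s}$. We then average over $\sigma^*$. The final graph becomes an SBM with one edge type, degree $\tau$ and parameter $a$. Its density with respect to the Poisson Erd\H{o}s--R\'enyi graph of degree $\tau$ has second moment at most $(1-a^2\tau)^{-1/2}$. Writing $\E_\tau$ for the mean over the latter graph, we obtain
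\begin{align}
\E Z^{1+s}\le C(\E_\tau z^g)^{1/2},\qquad z=4^s .
\end{align}
Because $z-1\le8s/5$ for $s\le1/8$, the lemma follows from the two bounds
\begin{align}
\E_\tau z^g\le(1-\tau)^{-(z-1)/2}\quad(\tau<1),\qquad\qquad
\E_{1+\epsilon}z^g\le N^{(z-1)/6}e^{CN\epsilon^3}.\label{ER}
\end{align}
We prove the second for $N^{-1/3}\le\epsilon\le1/200$ and $s$ below an absolute constant. It is applied with $3\epsilon$ in place of $\epsilon$, using that $\E_\tau z^g$ increases with $\tau$.

\subsection{Cycles of the critical random graph}
Choose a spanning forest, and write $z^g=\sum_I(z-1)^{|I|}$ over the sets $I$ of edges outside it. The sum modulo two of the fundamental cycles of $I$ determines $I$. It splits into at most $|I|$ edge-disjoint cycles, since each cycle uses an edge of $I$. As $z-1\le1$, we get $z^g\le\sum_{\mathcal C}(z-1)^{|\mathcal C|}$, summed over the families $\mathcal C$ of edge-disjoint cycles. The mean number of families of size $n$ is at most $(\sum_{k\ge1}\tau^k/2k)^n/n!$. This proves the first bound.

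For the second, explore the graph one vertex at a time, as in Ref.~\cite{Aldous}. At step $t$, take a vertex from the queue, or a new vertex if the queue is empty. Reveal its edges to unprocessed vertices, including its loops, and put the newly discovered vertices in the queue. Their number is dominated by independent Poisson variables with means $(1+\epsilon)(1-t/N)$. Let $Q_t$ be the length of the queue after step $t$, and let $T$ be the first $t\ge2\epsilon N$ with $Q_t=0$.

Given the exploration up to $T$, the remaining graph is an Erd\H{o}s--R\'enyi graph of degree at most $1-\epsilon$. By the first bound, it contributes a factor at most $\epsilon^{-(z-1)/2}\le N^{(z-1)/6}$. It remains to bound the number $g_1$ of independent cycles in the explored part.

Let $100\epsilon\le\gamma\le1$, with $\gamma N$ an integer. By Doob's inequality and the Chernoff bound, the centered partial sums of the dominating variables stay within $\gamma^2N/100$ up to time $\gamma N$, except with probability $2e^{-\gamma^3N/C}$. On this event, if $t\le\gamma N$ and $t_0$ is the last time before $t$ at which the queue was empty, then
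\begin{align}
Q_t\le1+0.03\gamma^2N-(t^2-t_0^2)/2N .
\end{align}
Hence $Q_t\le\gamma^2N$ for $t\le\gamma N$. Moreover $T\le\gamma N$, since otherwise $t=\gamma N$ would have $t_0<\gamma N/50$ and the right-hand side would be negative.

The variable $g_1$ counts the revealed edges that discover no new vertex. Reveal the edges of each step in continuous time over a unit interval. While the queue has length at most $\gamma^2N$, such edges arrive at rate at most $4\gamma^2$. Their number up to time $\gamma N$ is thus dominated by a Poisson variable of mean $4\gamma^3N$. Hence $g_1>8\gamma^3N$ has probability at most $3e^{-\gamma^3N/C}$.

It follows that $g_1>x$ has probability at most $3e^{-x/C}$ for $CN\epsilon^3\le x\le8N$. For $x>8N$ the same holds because the total number of edges is Poisson with mean at most $N$. These constants are absolute. So $\E_{1+\epsilon}z^{g_1}\le e^{CN\epsilon^3}$ for small $s$, which completes the proof of Eq.~(\ref{ER}).

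\section{Width of the peaks}\label{App:Width}
We prove Lemma~\ref{LemWidth} by approximating $Z^w$ on small cells by polynomials of low degree. Fix $\theta\in\mathcal S$ and write $\eta=\eta(\theta)$. Take an orthonormal basis $v_1,\dots,v_p$ with $\theta=\|\theta\|v_1$, and a small constant $\gamma>0$. For $z=(z_1,z')\in\mathbb C^p$, define
\begin{align}
\vartheta(z')=\theta+\gamma\sqrt\eta\sum_{i\ge2}z_iv_i,\qquad
\theta(z)=\begin{cases}\vartheta(z')+\gamma\eta z_1v_1&(\eta>\epsilon),\\(1+\epsilon z_1)\vartheta(z')&(\eta=\epsilon).\end{cases}
\end{align}
On $[-1,1]^p$, this map is injective and has Jacobian of order $\eta^{(p+1)/2}$. Its image lies in $\mathcal S^+$, and $\eta(\theta(z))$ is of order $\eta$. Put $f(z)=Z^w(\theta(z))$, which is an entire function. We claim that there is a random polynomial $P$, of degree $d\le CB$ in each variable, such that
\begin{align}
\E|f(z)-P(z)|\le N^{-5p}\qquad\text{for all }z\in[-1,1]^p.\label{Approx}
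\end{align}

The claim implies the lemma. Expansion in Legendre polynomials gives $|P(0)|\le(d+1)^{2p}\av|P|$, where the average is over $[-1,1]^p$. By Markov's inequality, $f(0)\le CB^{2p}\av f+1$ except with probability $N^{-3p}$. We take a union bound over a net of $\mathcal S$, raise the inequality to the power $\kappa$ using Jensen's inequality, and change variables.

To prove the claim, note that Eqs.~(\ref{Gauss}) and (\ref{Second}) give
\begin{align}
\E|Z^w(\theta')|\le N^C\qquad\text{for all complex }\theta'\text{ with }\|\theta'\|\le1-\epsilon/4.\label{Complex}
\end{align}
If $\eta>\epsilon$, then $\|\theta(z)\|^2\le1-\eta/2$ on the polydisc $|z_i|\le2$. By Cauchy's estimates, the Taylor polynomial of degree $C\log N$ in each variable satisfies Eq.~(\ref{Approx}).

Now let $\eta=\epsilon$. We extrapolate from below the threshold, following the classical argument for separately analytic functions \cite{Siciak}. For $|z_i|\le2$, $i\ge2$, we have $\|\vartheta(z')\|\le1+2\epsilon$. So Eq.~(\ref{Complex}) applies to $\theta(z)$ for these complex $z'$ and all real $z_1\in[-4,-3]$.

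We also need a bound for complex $z_1$. Stein's theorem (Ref.~\cite{Stein}, Chap.~III, Theorem~1) states that a symmetric Markov semigroup extends to an analytic family of contractions $T_\zeta$ on $L^{1+s}$, for $|\arg\zeta|$ below a positive angle that depends only on $s$. If $M$ is a large constant and $|z_1|\le20$, then $\zeta=M\epsilon-\log(1+\epsilon z_1)$ satisfies this condition. Analytic continuation of Eq.~(\ref{Semigroup}) gives $f(z)=T_\zeta Z^w(e^{M\epsilon}\vartheta(z'))$. By Lemma~\ref{LemMoment},
\begin{align}
\E|f(z)|\le e^{CB}\qquad\text{for complex }|z_1|\le20\text{ and real }z'\in[-1,1]^{p-1}.
\end{align}

Interpolate $f$ in $z_1$ at $n+1$ equally spaced nodes of $[-4,-3]$. For $z\in[-1,1]^p$, Hermite's remainder formula on the circle $|z_1|=20$ bounds the mean error by $2(5/16)^{n+1}e^{CB}$. On $[-1,1]$, the moduli of the Lagrange basis polynomials sum to at most $(10n)^n/n!\le30^n$. At each node, replace $f$ by its Taylor polynomial in $z'$ of degree $6n$ in each variable. By Eq.~(\ref{Complex}), this adds a mean error of at most $30^n2^{-6n}N^C$. Taking $n=\lceil C'B\rceil$ with $C'$ large proves Eq.~(\ref{Approx}).

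\end{document}
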